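# A Short Analysis of Greedy Online Multicommodity Routing with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online routing problem of Harks, Heinz, Pfetsch, and Vredeveld, in which demands occupy a network during given time windows. Their main theorem concerns splittable demands and price functions that are polynomials of degree at most $d$ with nonnegative coefficients. It states that the greedy algorithms SEQ and SEQ² have competitive ratio exactly $(d+1)^{d+1}$.

First, we give a short proof of the upper bound. We show that the greedy flow costs no more than any feasible flow multiplied by $d+1$. The proof uses only first-order optimality and the fact that a convex function lies above its tangents. It needs no dual program, no Hölder or Young inequality, no reduction to monomials, and no parameter to optimize.

Second, we prove the matching lower bound directly, for every deterministic or randomized online algorithm.

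Third, for the same price functions, we show that $d+1$ is the smallest factor by which the adversary's demands must grow for the greedy algorithms never to lose. We also recover a known bound for unsplittable demands.

## 1. Introduction

In this paper, we study the routing of commodities that are revealed one round at a time. Each commodity must be routed at once and irrevocably, and it occupies its arcs until it expires. The marginal cost of an arc is a nondecreasing price function of its current load. An online algorithm is *$c$-competitive* if its cost on every instance is at most $c$ times the offline optimum; for a randomized algorithm we take the expected cost on a fixed instance. The infimum of these $c$ is the *competitive ratio*.

Harks, Heinz, Pfetsch, and Vredeveld [9] introduced this model with two greedy algorithms for splittable demands. SEQ routes each round at the least additional cost, and SEQ² does so for each single commodity. They showed that both have competitive ratio $(d+1)^{d+1}$ for polynomial prices of degree at most $d$ with nonnegative coefficients [9, Theorems 4.2 and 4.18].

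Our proof of the upper bound changes the point of comparison. Freeze the prices at the values they have when the greedy algorithm stops. At these prices, the greedy flow is no more expensive than $d+1$ copies of any feasible flow. By convexity, the same holds for the true cost. Multiplying a flow by $d+1$ raises its cost by a factor of at most $(d+1)^{d+1}$, and the theorem follows.

### 1.1. Related Work

The proof in [9] bounds the greedy cost by a mixed term, namely the optimal flow evaluated at the final greedy prices. It separates the two flows using a supremum $\omega(\mathcal C;\lambda)$ that depends on a parameter $\lambda$. It then subdivides arcs to obtain monomial prices, maximizes a function of one variable, and chooses $\lambda$. According to the account in [9], Farzad, Olver, and Vetta [5] obtained the same tight constant without time windows, by an argument specific to polynomials.

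Gupta, Krishnaswamy, and Pruhs [7] proved the ratio $\alpha^\alpha$ for greedy routing with arc costs $z^\alpha$ by dual fitting. Nagarajan and Wang [14, Theorem 4 of the arXiv version] gave a shorter dual-fitting proof for a continuous greedy algorithm, allowing different exponents up to $\alpha$. Theirs is the simplest proof for mixed degrees that we know. It combines weak duality, derived from Young's inequality, with an optimized scaling of the dual solution. We compare it with ours in Remark 4.4.

Our ingredients have precedents. Inequality (3) below is the starting point of [9] and appears in dual form in [14]. The device of moving a constant inside a convex function is used in the martingale inequalities of Garsia [6] and Dellacherie [4], and in online caching by Menache and Singh [13]. Comparison with an optimum that carries more traffic goes back to Roughgarden and Tardos [15]. Our contribution is to observe that this device replaces everything after (3) in the routing proof, and gives a stronger conclusion.

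Our lower bound combines the nested instances of Karp, Vazirani, and Vazirani [10] with the extremal sequence for Hardy's inequality [8, Chapter IX]. Borst and Kashaev [2, Theorem 6.1] proved the quadratic case for load balancing. Banerjee, Deo-Campo Vuong, and Kleinberg [1] showed that nested instances are the worst case for fractional restricted assignment. We claim no novelty for the construction.

For unsplittable demands and power costs, the bound of Section 5 is due to Caragiannis [3] in the case of load balancing. Li, Li, and Nagarajan [12] proved it for networks with mixed exponents; see also Kesselheim, Molinaro, and Singla [11, Theorem 1.2].

### 1.2. Our results

Throughout, price functions are nonnegative, continuous, and nondecreasing. For a real number $q\ge1$, we call such a function $p$ *$q$-bounded* if
$$
z\,p(z)\le q\int_0^z p(y)\,dy\qquad\text{for all } z\ge 0 .
$$

First, for $q$-bounded prices we show that SEQ and SEQ² pay no more than the cost of any feasible flow multiplied by $q$ (Theorem 4.1). The upper bound $(d+1)^{d+1}$ is immediate (Theorem 4.2). The general bounds of [9] in terms of $\omega(\mathcal C;\lambda)$ also follow (Remark 4.6).

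Second, we show that no online algorithm has a ratio below $q^q$, even when the only prices are $0$ and $qz^{q-1}$ (Theorem 4.7). This includes the tightness part of the main theorem of [9].

Finally, we derive bounds for resource augmentation and for unsplittable demands. Table 1 summarizes the polynomial case. All proofs are self-contained.

**Table 1.** Bounds for polynomial prices of degree at most $d$ with nonnegative coefficients, where $q=d+1$. The first three rows concern splittable demands.

| | in [9] | proved here |
|---|---|---|
| upper bound for SEQ, SEQ² | $q^q$ | $q^q$ |
| lower bound for all online algorithms | $(0.265\,q)^q$ (deterministic) | $q^q$ (also randomized) |
| demand factor at which SEQ never loses | $q^d+d/q$ | $q$ (best possible) |
| upper bound for unsplittable greedy routing | $O(1.77^d\,d^{d+1})$ | $(2^{1/q}-1)^{-q}$ (cf. [12]) |

## 2. Problem Description

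An instance consists of a directed network $(V,A)$, a price function $p_a$ for each arc, and finitely many commodities. Commodity $j$ has a source, a destination, a demand, and a bounded time window $[\tau_j,T_j)$. A *feasible flow* assigns to each $j$ a vector $g^{(j)}\in\mathbb R_+^A$ that sends its demand from its source to its destination.

The commodities arrive in *rounds*, in order of release time, and those in one round have the same release time. As in [9, Remark 2.2], consecutive rounds may also share a release time.

Given a flow, the *load* of a set $B$ of commodities is the function
$$
u_a(t)=\sum_{j\in B:\ \tau_j\le t<T_j} g^{(j)}_a\qquad(a\in A,\ t\ge0).
$$
With $P_a(z)=\int_0^z p_a(y)\,dy$, we write
$$
C(u)=\sum_{a\in A}\int_0^\infty P_a\big(u_a(t)\big)\,dt,
\qquad
\langle p(u),v\rangle=\sum_{a\in A}\int_0^\infty p_a\big(u_a(t)\big)\,v_a(t)\,dt .
$$
The cost of a flow is $C(u)$, where $u$ is the load of all commodities. The quantity $\langle p(u),v\rangle$ is the price of $v$ when prices are frozen at $u$.

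Loads are constant between consecutive endpoints of time windows. We therefore regard them as nonnegative vectors of finite dimension, and both expressions as finite weighted sums. Time windows play no further role in the upper bounds.

Since $p_a$ is nondecreasing, $C$ is convex, and $\int_y^z p_a\le p_a(z)(z-y)$ for all $y,z\ge0$, in either order. Summing gives the *tangent inequality*
$$
C(u)-C(v)\le\langle p(u),\,u-v\rangle\qquad\text{for all } u,v\ge0. \tag{1}
$$

## 3. Online Algorithms

Both algorithms proceed in steps $i=1,\dots,m$. A step of SEQ routes a whole round. A step of SEQ² routes one commodity, those of a round being taken in any order.

Let $K_i$ be the set of loads that feasible flows for the commodities of step $i$ can produce. It is convex, being a linear image of a polyhedron. Starting from $F_0=0$, the algorithm chooses
$$
f_i\in\operatorname*{arg\,min}_{y\in K_i}\ \big[C(F_{i-1}+y)-C(F_{i-1})\big]
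\qquad\text{and sets}\qquad F_i=F_{i-1}+f_i .
$$
Ties are broken arbitrarily. The bracket is the cost of a round as defined in [9], so these are the algorithms studied there. We write $F=F_m$ for the final load.

### 3.1. Characterization of SEQ and SEQ²

We need only the usual first-order condition.

**Lemma 3.1.** *For every step $i$ and every $x_i\in K_i$,*
$$
\langle p(F_i),f_i\rangle\le\langle p(F_i),x_i\rangle. \tag{2}
$$

*Proof.* Since $K_i$ is convex, the function $\varepsilon\mapsto C\big(F_i+\varepsilon(x_i-f_i)\big)$ on $[0,1]$ is minimal at $0$. Its right derivative there, $\langle p(F_i),x_i-f_i\rangle$, is thus nonnegative. □

## 4. Competitive Analysis

### 4.1. A General Upper Bound

**Theorem 4.1.** *Suppose that all price functions are $q$-bounded. Let $F$ be the final load of SEQ or SEQ², and let $X$ be the load of any feasible flow. Then*
$$
C(F)\le C(qX).
$$

*Proof.* Write $X=x_1+\dots+x_m$ with $x_i\in K_i$. Using in turn (1), (2), and $F_i\le F$, we get
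$$
C(F)=\sum_i\big[C(F_i)-C(F_{i-1})\big]
\le\sum_i\langle p(F_i),f_i\rangle
\le\sum_i\langle p(F_i),x_i\rangle
\le\langle p(F),X\rangle. \tag{3}
$$
The hypothesis gives $\langle p(F),F\rangle\le q\,C(F)$. Hence, by (1) and (3),
$$
C(F)-C(qX)\le\langle p(F),F\rangle-q\,\langle p(F),X\rangle\le q\,C(F)-q\,C(F)=0. \qquad\square
$$

### 4.2. Polynomial Price Functions

The upper bound of [9] now follows by comparing coefficients.

**Theorem 4.2.** *If all price functions are polynomials of degree at most $d$ with nonnegative coefficients, then SEQ and SEQ² are $(d+1)^{d+1}$-competitive.*

*Proof.* Let $q=d+1$. Each $P_a$ is a nonnegative combination of $z,z^2,\dots,z^q$. Term by term, $zP_a'(z)\le qP_a(z)$ and $P_a(qz)\le q^qP_a(z)$. So Theorem 4.1 applies and gives $C(F)\le C(qX)\le q^q\,C(X)$. □

This completes the proof of the upper bound. The same argument covers other prices.

**Corollary 4.3.** *For $q$-bounded price functions, SEQ and SEQ² are $q^q$-competitive. In particular, they are $4$-competitive for concave price functions.*

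*Proof.* The function $z^{-q}P_a(z)$ has derivative $z^{-q-1}\big(zp_a(z)-qP_a(z)\big)\le0$ for $z>0$. Therefore
$$
C(\theta u)\le\theta^q\,C(u)\qquad\text{for all }\theta\ge1,\ u\ge0. \tag{4}
$$
Now apply Theorem 4.1. A nonnegative concave $p$ satisfies $p(y)\ge (y/z)\,p(z)$ on $[0,z]$, so it is $2$-bounded. □

**Remark 4.4.** Stripped of its duality, the proof of [14] also reaches (3). It then treats each monomial $z^k$ with $k\geq 1$ by the weighted Young inequality
$$
u^kx\le\frac{k\,\beta^{-1/k}\,u^{k+1}+\beta\,x^{k+1}}{k+1}.
$$
One must handle $k=0$ separately, bound the coefficients uniformly in $k$, move a multiple of $C(F)$ to the left side, and find the best weight $\beta=(d+1)^d$. Hölder's inequality shortens this when all prices are multiples of one power, but the theorem allows mixed degrees.

In Theorem 4.1, all these steps are replaced by a second use of (1), which was already needed for (3). Young's inequality is itself a tangent inequality. The saving comes from applying (1) to the cost as a whole, at the point $qX$, where the terms cancel exactly.

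### 4.3. Resource Augmentation

For $\gamma\ge1$, let $\mathrm{ADV}_\gamma$ be the optimal offline cost when all demands are multiplied by $\gamma$. If $Y$ is a load attaining it, then $Y/\gamma$ is the load of a feasible flow for the original demands. For $q$-bounded prices, Theorem 4.1 thus gives
$$
C(F)\le C\big(\tfrac q\gamma\,Y\big). \tag{5}
$$

**Corollary 4.5.** *For $q$-bounded price functions, SEQ and SEQ² have cost at most $(q/\gamma)^q\,\mathrm{ADV}_\gamma$ if $1\le\gamma\le q$, and at most $(q/\gamma)\,\mathrm{ADV}_\gamma$ if $\gamma\ge q$.*

*Proof.* Combine (5) with (4) in the first case, and with convexity and $C(0)=0$ in the second. □

**Remark 4.6.** Inequality (5) also implies the general bounds [9, Theorems 4.1 and 4.8]. In our notation, these assume that the prices are $q$-bounded and that numbers $\lambda\ge1$ and $\omega<\gamma/q$ satisfy
$$
\big(p_a(y)-\lambda p_a(x)\big)\,x\le\omega\,p_a(y)\,y\qquad\text{whenever } x\ge0 \text{ and } p_a(y)\,y>0 .
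$$
Their conclusion is $C(F)\le c\cdot\mathrm{ADV}_\gamma$ with $c=\lambda q/(\gamma-q\omega)$.

To derive it, take $x>0$ and $y=qx/\gamma$. The assumption rearranges to $\frac q\gamma\,p_a(\frac q\gamma x)\le c\,p_a(x)$, which is also true when $p_a(y)=0$. Integrating gives $P_a(\frac q\gamma z)\le c\,P_a(z)$, and (5) finishes the argument.

### 4.4. Lower Bounds on the Competitive Ratio

**Theorem 4.7.** *Let $q\ge1$. Every deterministic or randomized online algorithm has competitive ratio at least $q^q$, even if the only price functions are $0$ and $qz^{q-1}$ and each round contains one commodity.*

*Proof.* Fix $n\ge2$ and let $H_n=\sum_{j=1}^n1/j$. The network has a sink $w$ and nodes $v_1,\dots,v_n$. Each arc $(v_k,w)$ has price $qz^{q-1}$, so its cost per unit of time is $z^q$. For each nonempty $S\subseteq\{1,\dots,n\}$ there is a source $s_S$, with an arc of price $0$ to every $v_k$ with $k\in S$.

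Choose a permutation $\pi$ of $\{1,\dots,n\}$ uniformly at random, and put $S_j=\{\pi(1),\dots,\pi(j)\}$. For $j=n,n-1,\dots,1$, in this order, release a commodity of demand $j^{-1/q}$ from $s_{S_j}$ to $w$. The release times are fixed and lie in $[0,1/n)$; they may be distinct or all equal to $0$. Every commodity expires at time $1$. Routing commodity $j$ through $v_{\pi(j)}$ shows that the optimum is at most $H_n$.

When the algorithm routes commodity $j$, it has seen only $S_n,\dots,S_j$. Conditioned on these sets and on its own random choices, $\pi(i)$ is uniform in $S_j$ for each $i\le j$. The expected amount of commodity $j$ sent through $v_{\pi(i)}$ is therefore $j^{-1/q}/j$. So the load $L_i$ of the arc $(v_{\pi(i)},w)$ during $[1/n,1)$ satisfies
$$
\mathbb E L_i=\sum_{j=i}^n j^{-1-1/q}\ge\int_i^{n+1}z^{-1-1/q}\,dz=q\big(i^{-1/q}-(n+1)^{-1/q}\big)\ge0 .
$$
Jensen's inequality and the triangle inequality in $\ell_q$ give
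$$
\Big(\mathbb E\sum_{i=1}^n L_i^q\Big)^{1/q}\ge\Big(\sum_{i=1}^n(\mathbb EL_i)^q\Big)^{1/q}\ge q\big(H_n^{1/q}-1\big).
$$
Hence, for some fixed $\pi$, the expected cost of the algorithm is at least
$$
\big(1-\tfrac1n\big)\big(1-H_n^{-1/q}\big)^q\,q^q
$$
times the optimum. This tends to $q^q$ as $n\to\infty$. □

**Corollary 4.8.** *For polynomial prices of degree at most $d$ with nonnegative coefficients, SEQ and SEQ² have competitive ratio exactly $(d+1)^{d+1}$. Moreover, $\gamma=d+1$ is the smallest $\gamma\geq1$ for which their cost is at most $\mathrm{ADV}_\gamma$ on every such instance.*

*Proof.* Take $q=d+1$. The first claim follows from Theorems 4.2 and 4.7. By Corollary 4.5, the factor $\gamma=q$ suffices. On the instances of Theorem 4.7, $\mathrm{ADV}_\gamma$ equals $\gamma^q$ times the optimum, so no $\gamma<q$ suffices. □

## 5. Unsplittable Routings

Now suppose that each commodity must use a single path. The algorithms U-SEQ and U-SEQ² of [9] are defined as in Section 3, with $K_i$ restricted to single-path routings. This set need not be convex, so Lemma 3.1 is unavailable. A comparison with a scaled flow still holds. The first half of the proof below is the telescoping argument of [11, 12].

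**Theorem 5.1.** *Suppose that all price functions are $q$-bounded, and let $\kappa=(2^{1/q}-1)^{-1}\le q/\ln2$. Let $F$ be the final load of U-SEQ or U-SEQ², and let $X$ be the load of any unsplittable feasible flow. Then $C(F)\le C(\kappa X)\le\kappa^q\,C(X)$.*

*Proof.* Write $X=x_1+\dots+x_m$ with $x_i\in K_i$, and let $X_i=x_1+\dots+x_i$. By the greedy choice, and because the increments of each $P_a$ grow with the load,
$$
C(F_i)-C(F_{i-1})\le C(F_{i-1}+x_i)-C(F_{i-1})\le C(F+X_i)-C(F+X_{i-1}).
$$
Summing over $i$ yields $2C(F)\le C(F+X)$.

With $\theta=2^{-1/q}$ we have $F+X=2^{1/q}\big(\theta F+(1-\theta)\kappa X\big)$. By (4) and convexity,
$$
2C(F)\le C(F+X)\le2\theta\,C(F)+2(1-\theta)\,C(\kappa X).
$$
Thus $C(F)\le C(\kappa X)$. Since $\kappa\ge1$, the last inequality of the theorem is (4). □

For $q=2$ the ratio is $3+2\sqrt2$, which covers affine and concave prices. For polynomials of degree at most $d$ with nonnegative coefficients, it is at most $(1.443\,(d+1))^{d+1}$. This implies the bound $O(1.77^d\,d^{d+1})$ of [9, Theorem 5.10].

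## 6. Conclusions and Open Questions

For splittable demands and $q$-bounded prices, the analysis of greedy routing reduces to the inequality $C(F)\le C(qX)$. It gives the optimal competitive ratio for this class of prices, as well as the bounds for resource augmentation.

Two questions are not settled here. First, if every arc has the same $q$-bounded price function with integral $P$, Theorem 4.1 bounds the ratio by $\sup_{z:\,P(z)>0} P(qz)/P(z)$. We have not determined the exact ratio for an arbitrary fixed price function. Second, our lower bound uses many sources. For two nodes joined by parallel arcs, time windows already prevent the greedy algorithms from being optimal [9, Theorem 4.19], and we do not know their exact ratio in that case.
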